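# Black-Box Lifting Needs Superlinearly Many Verifier Calls to Match Layer Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifting strategy turns a single-step verifier for speculative decoding into a verifier for multi-step drafts. Token Verification (TV) only runs the single-step verifier. Layer Verification (LV; Cha et al., 2026) can accept many more tokens, but it needs the verifier's probability flows. We ask how far this requirement can be weakened. A **black-box lifting** sees the draft and the target probabilities, and accesses the draft law only by sampling from it and by running the verifier. For single-chain drafts of depth $H$, we determine the expected number of calls that an exactly lossless black-box lifting needs, in the worst case, to come within $o(H)$ accepted tokens of LV. The threshold is $H^{3/2}$ for speculative sampling and $H^2$ for a natural class of monotone verifiers. For arbitrary lossless verifiers, no finite budget suffices. Below each threshold, there are instances where LV accepts $(1-o(1))H$ tokens and the lifting accepts $o(H)$. The two threshold lower bounds extend to any fixed number of chains. We also show that, on every tree, the verifier's output probabilities on the realized children suffice to reproduce LV exactly, without outgoing flows.

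## 1. Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) drafts several tokens with a small model and scores them with one pass of a large model. A verification rule then keeps a drafted path and appends a corrected token, so that the output follows the target distribution.

Many verification rules handle a single step. Examples are speculative sampling (SpS), K-SEQ (Sun et al., 2023), and recursive rejection sampling (RRS; Jeon et al., 2024). Cha et al. (2026) proposed to study *lifting strategies*, which extend any such rule to draft trees. The usual strategy, TV, runs the rule node by node until it rejects. Their strategy, LV, propagates fractional acceptance scores through the layers. With SpS on a chain, LV is the optimal Block Verification (BV) of Sun et al. (2025).

The two strategies make different demands on the verifier. TV needs one run per visited node. LV needs acceptance probabilities, and also *outgoing flows*, which average those probabilities over all tuples of children that could have been drafted. Cha et al. (2026, Appx. A.2) list this as a limitation. They note that the flows may be intractable when children are sampled without replacement.

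We determine how much of this access is necessary. Our contributions are as follows.

- **Lower bounds (Sec. 3).** With SpS on a binary vocabulary, a lossless black-box lifting needs $\Omega(H^{3/2})$ calls to guarantee any fixed positive fraction of LV's accepted length. For a verifier whose acceptance probability is within $1\%$ of SpS, it needs $\Omega(H^2)$. Both bounds hold for any fixed number of chains.
- **Matching upper bounds on single chains (Secs. 4.2 and 4.3).** *Sampled LV* attains the $H^2$ threshold for regular verifiers (Defn. 2.2). *Probed LV* attains the $H^{3/2}$ threshold for SpS. Both are lossless for every lossless single-step verifier.
- **LV without outgoing flows (Sec. 4.1).** On every tree, LV's output law can be obtained from the verifier's probabilities on the realized children alone. This makes LV with without-replacement RRS run in linear time over the full vocabulary.

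### 1.1. Significance of Studying Access to the Verifier

A lifting strategy is useful because it can be paired with a verifier whose internals it does not know. If a few runs per node could replace the flows, any implemented verifier could be plugged into LV as it stands. Our results rule this out in the worst case. They also identify a sufficient interface: the verifier should return its output distribution on the tuple it was given.

Some restriction on access is unavoidable in such a lower bound. A procedure that reads the draft probabilities can ignore the verifier and run BV on a chain. We therefore hide the draft probabilities and allow everything else, including adaptivity and unbounded computation.

## 2. Overview of Problem Settings

**Drafts.** The vocabulary $\Sigma$ is finite. The draft tree has node set $V$, root $0$, and layers $\mathcal L_0,\dots,\mathcal L_H$. We write $\overline{\mathcal L}_t$ for the non-leaf nodes of $\mathcal L_t$. Given the tokens up to depth $t$, the child tuple $X_{\mathsf{Ch}[v]}$ of $v\in\overline{\mathcal L}_t$ has a law $p_v$ that depends on the tokens on the path to $v$. Siblings need not be independent. The target next-token law at $v$ is $q_v$.

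A tree verifier returns a node $v_{\rm out}$, whose depth we call $\tau$, and a corrected token $Y$. It is *lossless* if the tokens on the path to $v_{\rm out}$, followed by $Y$ and completed to length $H+1$ by sampling from $q$, have law $q$.

**Single-Step Verifiers.** The verifier at $v$ receives a tuple $x$ and a distribution $r$ on $\Sigma\cup\{\perp\}$, where $\perp$ is a dummy token. It either accepts a child or returns a correction. It is lossless if the emitted token has law $r$ when $x\sim p_v$. An *instance* consists of a tree, draft and target laws, and lossless single-step verifiers.

Running *at scale* $c\in[0,1]$ means using $r=cq_v+(1-c)\delta_\perp$. At scale $c$, let $\alpha_v^c(w\mid x)$ be the probability of accepting child $w$, and let $\rho_v^c(y\mid x)$ be the probability of correction $y$. Losslessness gives, for $y\in\Sigma$,

$$\mathbb E_{x\sim p_v}\Big[\sum_{w\in\mathsf{Ch}[v]}\alpha_v^c(w\mid x)\mathbb 1[x_w=y]+\rho_v^c(y\mid x)\Big]=c\,q_v(y).\tag{1}$$

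With one child we write $\alpha^c_v(x)$. SpS sets $f=\min\{p_v,r\}$, accepts $x$ with probability $f(x)/p_v(x)$, and otherwise draws a correction proportionally to $r-f$. K-SEQ, RRS and optimal transport all reduce to SpS when there is one child.

**Layer Verification.** With the convention $0/0=0$, LV's scores are $\mathsf a_0=1$ and

$$A_t=\sum_{v\in\overline{\mathcal L}_t}\mathsf a_v,\qquad \lambda_v=\frac{\mathsf a_v}{A_t},\qquad \mathsf a_w=\lambda_v\,\alpha_v^{A_t}(w\mid X_{\mathsf{Ch}[v]})\quad(w\in\mathsf{Ch}[v]).\tag{2}$$

LV splits scores equally among duplicate siblings, and we regard this as part of the verifier. Its accepted length satisfies $\Pr[\tau_{\rm LV}\ge t]=\mathbb E\sum_{v\in\mathcal L_t}\mathsf a_v$.

**Definition 2.1 (Black-Box Lifting).** A black-box lifting sees $\Sigma$, the tree, the drafted tokens and all $q_v$. It does not see $p_v$. It may adaptively make two kinds of *calls*, each using fresh randomness:

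1. Run the verifier at any non-leaf node, on any tuple and any distribution $r$.
2. Draw a tuple from $p_v$ at any non-leaf node $v$.

It must halt almost surely and accept a path of the original draft.

**Definition 2.2 (Regular Verifier).** A one-child verifier is *regular* if, whenever $p_v(x)>0$, the function $\alpha_v^c(x)$ is nondecreasing in $c$ and $\alpha_v^c(x)/c$ is nonincreasing on $(0,1]$.

SpS is regular, since $\alpha_v^c(x)=\min\{1,cq_v(x)/p_v(x)\}$.

For a class $\mathcal C$ of verifiers, define the *deficit*

$$D_{\mathcal C}(H,M)=\inf\,\sup\,\frac{\mathbb E\tau_{\rm LV}-\mathbb E\tau}{H}\in[0,1].$$

The supremum is over single-chain instances of depth $H$ with verifiers in $\mathcal C$. The infimum is over black-box liftings that are lossless on all single-chain instances of depth $H$, and that make at most $M$ expected calls on each of those with verifiers in $\mathcal C$.

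**Theorem 2.3 (Call Thresholds on Single Chains).** Let $H\ge2$ and $M>0$. Limits are taken as $H\to\infty$.

1. For SpS, $D\le250\sqrt{H^{3/2}/M}$, and $D\to1$ if $M=o(H^{3/2})$.
2. For regular verifiers, $D\le\sqrt{2H^2/M}$, and $D\to1$ if $M=o(H^2)$.
3. For all lossless verifiers, $D\ge1-1/H$ for every finite $M$.

The lower bounds follow from Cor. 3.3 and Prop. 3.4. The upper bounds follow from Thms. 4.3 and 4.4.

## 3. Information Perspective on Verifier Calls

The hard instances hide a small bias in the draft law at each depth. Exact losslessness forces the lifting to cancel the accumulated bias through its choice of $\tau$. To do so, it must learn about the directions of the biases.

### 3.1. Information in a Single Call

Let $\Sigma=\{-1,1\}$, let every $q_v$ be uniform, and fix $0<\delta\le1/4$. For $\sigma=(\sigma_2,\dots,\sigma_H)\in\{-1,1\}^{H-1}$, the instance $I_\sigma$ has $K$ chains of depth $H$ joined at the root. Its tokens are independent. They are uniform at depth $1$, and at depth $t\ge2$ they have law

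$$p_t(x)=\frac{1+\delta\sigma_tx}{2}.$$

The root uses any fixed lossless verifier that always accepts some child at scale $1$. Here RRS and K-SEQ have this property, as does SpS when $K=1$. All other non-leaf nodes use the same one of the following two verifiers.

- **SpS.** In this case, put $\eta=\delta$ and $\Delta=15\delta$.
- **SpS$_\eta$**, where $2\delta\le\eta<1$. This is SpS with $f$ replaced by $\min\{p_v,r,(1-\eta)q_v\}$. In this case, put $\Delta=4\delta^2/\eta$.

The verifier SpS$_\eta$ is lossless and regular. At every scale, it accepts with at least $1-\eta$ times the probability of SpS.

**Lemma 3.1 (One Call).** Fix any call at a node of depth $t-1\ge1$. Let $P$ and $P'$ be the laws of its answer under the two values of $\sigma_t$. Then

$$\sum_o\frac{(P(o)-P'(o))^2}{P(o)+P'(o)}\le\Delta.$$

The two values of $\Delta$ explain the two exponents. Near scale $1$, a rejection by SpS is rare and its rate depends strongly on $\sigma_t$, so about $1/\delta$ calls reveal the sign. SpS$_\eta$ rejects too often for this, and about $\eta/\delta^2$ calls are needed. We will take $\delta$ of order $H^{-1/2}$.

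### 3.2. Multi-Step Drafts

**Theorem 3.2 (Lower Bound).** On every $I_\sigma$,

$$\mathbb E\tau_{\rm LV}\ge H\big(1-\eta-\delta\sqrt{2H}\big).\tag{3}$$

Suppose that a black-box lifting is lossless and makes at most $M$ expected calls on every $I_\sigma$. Then, on average over uniform $\sigma$, for every integer $m\ge1$,

$$\delta(\mathbb E\tau-1)\le1+\log_2(4m)\sqrt{K\Delta(M+KH)}+\sqrt{\frac{2H\,(1+\ln(K(m+1)))}{m}}.\tag{4}$$

The proof is in Appx. C.2. The lifting may know the verification rule and the whole family of instances. Only $\sigma$ is hidden.

**Corollary 3.3.** Fix $K\ge1$ and $\gamma\in(0,1/4]$, and let $\delta=\gamma/\sqrt H$ with $H\ge4$. Take either SpS and $M=o(H^{3/2})$, or SpS$_\gamma$ and $M=o(H^2)$. Then LV accepts at least $(1-3\gamma)H$ tokens in expectation on every $I_\sigma$. Every lifting as in Thm. 3.2 accepts $o(H)$ tokens in expectation on some $I_\sigma$.

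*Proof.* The first claim follows from (3). In both cases, $\Delta(M+KH)=o(H)$. Divide (4) by $\delta H=\gamma\sqrt H$, let $H\to\infty$, and then let $m\to\infty$. ∎

Taking $K=1$ and letting $\gamma\to0$ proves the limits in Thm. 2.3. For TV's budget $M=O(H)$, take SpS, $\gamma=1/4$ and $m=H$. Then (4) allows only $O(H^{3/4}\log H)$ accepted tokens, whereas LV accepts at least $H/2$.

Without an assumption on the verifier, there is no threshold.

**Proposition 3.4.** For the class of all lossless verifiers, $D(H,M)\ge1-1/H$ for all $H\ge2$ and $M<\infty$. (See Appx. C.3.)

## 4. Sampled Layer Verification

Our algorithms keep LV's two stages. We begin with the backward stage, which must now work with random scores and unknown flows. Proofs are in Appx. D.

### 4.1. Backward Sampling Stage without Outgoing Flows

Suppose a forward stage produces scores $\hat{\mathsf a}_v\ge0$ with $\hat{\mathsf a}_0=1$ and $B_t:=\sum_{v\in\mathcal L_t}\hat{\mathsf a}_v\le1$. Let $\mathcal F_t$ record the tokens up to depth $t$ and the randomness used to score them, so that the scores in $\mathcal L_t$ are $\mathcal F_t$-measurable. Put $B_{H+1}=0$ and $\mathcal F_{H+1}=\mathcal F_H$. For $v\in\mathcal L_t$, define

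$$d_v(y)=\hat{\mathsf a}_vq_v(y)-\mathbb E\Big[\sum_{w\in\mathsf{Ch}[v]}\hat{\mathsf a}_w\mathbb 1[X_w=y]\,\Big|\,\mathcal F_t\Big].$$

A *sweep* visits the layers $t=H,\dots,0$. On reaching layer $t$, it uses fresh randomness to return $(v,y)\in\mathcal L_t\times\Sigma$ with an $\mathcal F_{t+1}$-measurable probability $h_t(v,y)$. Otherwise it moves up.

**Lemma 4.1 (Losslessness).** Suppose that, for all $t$, $v\in\mathcal L_t$ and $y\in\Sigma$,

$$\mathbb E[(1-B_{t+1})h_t(v,y)\mid\mathcal F_t]=d_v(y).\tag{5}$$

Then the sweep is lossless, $\Pr[v_{\rm out}=v,Y=y\mid\mathcal F_t]=d_v(y)$, and $\Pr[\tau\ge t\mid\mathcal F_t]=B_t$.

This extends Theorem 4.3 of Cha et al. (2026), whose sweep uses $h_t(v,y)=d_v(y)/(1-\mathbb E[B_{t+1}\mid\mathcal F_t])$. Condition (5) only has to hold on average over the children, so $d_v$ need not be computed.

Define $\hat A_t$ and $\hat\lambda_v$ from the scores as in (2). For each $v\in\overline{\mathcal L}_t$, take nonnegative vectors $(\hat\alpha_v,\hat\rho_v)$ on $\mathsf{Ch}[v]$ and $\Sigma$, with total mass at most one. We require their mean, given $\mathcal F_t$ and the realized children, to be $(\alpha_v^{\hat A_t},\rho_v^{\hat A_t})$ evaluated on those children.

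> **Algorithm 1 (Flow-Free LV).**
>
> *Forward.* For $t=0,\dots,H-1$, $v\in\overline{\mathcal L}_t$ and $w\in\mathsf{Ch}[v]$, set $\hat{\mathsf a}_w=\hat\lambda_v\hat\alpha_v(w)$.
>
> *Backward.* At layer $t$:
> 1. For non-leaves $v$, set $e_v(y)=\hat\lambda_v\hat\rho_v(y)$.
> 2. Set $G_t=1-B_{t+1}-\sum_{v\in\overline{\mathcal L}_t}\sum_{y\in\Sigma}e_v(y)$.
> 3. For leaves $v$, set $e_v(y)=G_t\,\hat{\mathsf a}_vq_v(y)/(1-\hat A_t)$.
> 4. Use $h_t(v,y)=e_v(y)/(1-B_{t+1})$.

**Theorem 4.2 (Outgoing Flows Are Unnecessary).** Alg. 1 is lossless on every instance. If $(\hat\alpha_v,\hat\rho_v)$ are the exact probabilities on the realized children, its output string has the same law as that of LV. For RRS, with or without replacement, this takes $O(|V||\Sigma|)$ arithmetic operations.

### 4.2. Forward Scoring Stage by Repeated Runs

*Sampled LV* runs the verifier $n$ times at each non-leaf node, on the realized children and at scale $\hat A_t$. It passes the empirical frequencies to Alg. 1. For $n=1$, all scores are zero or one, and the algorithm is TV.

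**Theorem 4.3 (Sampled LV).** Sampled LV is lossless for every $n\ge1$ and every instance.

1. On a single chain with regular verifiers, $\mathbb E\tau\ge\mathbb E\tau_{\rm LV}-H\sqrt{H/n}$.
2. On a tree with at most $b$ children per node, suppose that $\mathbb E_{x\sim p_v}\|\alpha_v^c(\cdot\mid x)-\alpha_v^{c'}(\cdot\mid x)\|_1\le\Lambda|c-c'|$ at all nodes and prefixes. Then $|\mathbb E\tau-\mathbb E\tau_{\rm LV}|\le2(\Lambda+2)^H\sqrt{b/n}$.

Taking $n=\lfloor M/H\rfloor$ gives the upper bound in Thm. 2.3(2), which is trivial when $M<H$.

### 4.3. Choosing the Scale by Probing

For SpS, a larger scale gives a less noisy estimate, provided that the acceptance probability stays below one. We find such a scale by looking for rejections.

Consider a single chain, index its nodes by depth, and let $n=2^J$. The procedure $\mathrm{Probe}(x)$ goes through the levels $i=1,\dots,J$. At level $i$, it runs the verifier on $x$ at scale $1-2^{-i}$ a total of

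$$n_i=4(J-i+1)2^i$$

times. It returns $i-1$ at the first level $i$ where every run accepts. If there is no such level, it returns $J$.

> **Algorithm 2 (Probed LV).** At node $t<H$, write $A=\hat{\mathsf a}_t$ and $c_j=\max\{A,1-2^{-j}\}$ for $0\le j\le J$. If $A=0$, the forward stage sets $\hat{\mathsf a}_{t+1}=0$ and the backward stage moves up. Otherwise:
>
> *Forward.* Let $j=\mathrm{Probe}(X_{t+1})$. Run the verifier $n$ more times on $X_{t+1}$ at scale $c_j$. Set $\hat{\mathsf a}_{t+1}$ to $A/c_j$ times the fraction of these runs that accept.
>
> *Backward.* Repeat the following trial until it returns or moves up.
> 1. Choose $j$ uniformly from $\{0,\dots,J,\star\}$.
> 2. If $j=\star$, move up with probability $1-A$.
> 3. If $j\ne\star$, draw a fresh draft token and verify it at scale $c_j$. If the result is a correction $y\in\Sigma$, test whether a fresh $\mathrm{Probe}(y)$ returns $j$, using only levels $i\le j+1$. If it does, return $(t,y)$ with probability $A/c_j$.
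>
> The sweep starts at the leaf, where it returns $(H,y)$ with probability $\hat{\mathsf a}_Hq_H(y)$.

The forward scale now depends on the drafted token. Probing the *correction* in step 3 compensates for this dependence, whatever the verifier is.

**Theorem 4.4 (Probed LV).** On every single-chain instance, Probed LV is lossless and makes at most $83nH$ expected calls. If the verifier is SpS and $n\ge\sqrt H$, then

$$\mathbb E\tau\ge\mathbb E\tau_{\rm LV}-19H\sqrt{\sqrt H/n}.$$

If $M\ge166H^{3/2}$, take the largest power of two $n$ with $83nH\le M$. Then $n>M/(166H)$, which gives the upper bound in Thm. 2.3(1). For smaller $M$, that bound is trivial.

## 5. Conclusion

LV can dispense with outgoing flows at no loss on any tree. Replacing the verifier's probabilities by runs has a cost. On a single chain, the threshold is $\sqrt H$ calls per node for SpS and $H$ calls per node for regular verifiers, and below it almost all of LV's accepted length can be lost. It remains open whether polynomially many calls per node suffice to match LV with RRS or K-SEQ on general trees.

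## A. Limitations

The lower bounds require exact losslessness and hidden draft probabilities. They concern the worst case as $H$ grows and do not predict performance at small depths. The matching upper bounds are additive and hold for single chains. On general trees, our bound for Sampled LV needs a Lipschitz assumption and is exponential in $H$. We report no experiments.

## B. Related Work

### B.1. Multi-Step Verification Rules

Sun et al. (2025) prove that BV is optimal on chains. Thomas et al. (2026) study a different information restriction, namely whether probabilities *off* the drafted paths are visible. They show that such access does not help on one chain. Both works give the algorithm the probabilities on the path, so neither faces the call complexity studied here.

Traversal Verification (Weng et al., 2025) and UniVer (Weng et al., 2026) use residuals conditioned on the realized children within a post-order traversal. UniVer also admits other single-step rules through their output probabilities. These are the closest precedents for Thm. 4.2. What that theorem adds is that conditional residuals reproduce LV's layerwise output law, and that empirical frequencies can replace them.

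### B.2. Exact Sampling from Black Boxes

Exact simulation from coins of unknown bias is the subject of Bernoulli factories (Keane & O'Brien, 1994), which Dughmi et al. (2017) apply to black-box reductions. Preserving exactness with unbiased estimates is the pseudo-marginal principle (Andrieu & Roberts, 2009). The correction step of Alg. 2 uses the partition-of-unity idea of multiple importance sampling (Veach & Guibas, 1995). Placing a product prior on hidden signs and bounding the information per query is a standard Assouad-type method, used for adaptive sensing by Arias-Castro et al. (2013).

## C. Proofs of the Lower Bounds

### C.1. Proof of Lemma 3.1

For a fresh draw, the sum equals $2\delta^2\le\Delta$. Now consider a run on a token $x$ with distribution $r$. Label the two signs so that the acceptance probabilities satisfy $k\ge k'$. Let $p,p'$ be the corresponding draft laws.

*SpS.* We have $k'\ge k(1-\delta)/(1+\delta)$, so $k-k'\le2\delta$. If $k=1$, then $\|P-P'\|_1\le4\delta$.

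Otherwise the residuals $e=(r-p)_+$ and $e'=(r-p')_+$ are both nonzero, and $\|e-e'\|_1\le2\delta$. The mass $\|e\|_1$ is the overall rejection probability, so $\|e\|_1\ge p(x)(1-k)\ge\frac38(1-k)$. Hence

$$\|P-P'\|_1\le2(k-k')+(1-k)\Big\|\frac e{\|e\|_1}-\frac{e'}{\|e'\|_1}\Big\|_1\le4\delta+(1-k)\frac{2\|e-e'\|_1}{\|e\|_1}\le15\delta.$$

The sum in the lemma is at most $\|P-P'\|_1$.

*SpS$_\eta$.* On $\Sigma$ we have $f=\min\{r,(1-\eta)/2\}$, which does not depend on the sign. The correction law given rejection is therefore the same under both signs. Also $k=2f(x)/(1-\delta)$ and $k'=2f(x)/(1+\delta)$. Thus $k-k'=\delta(k+k')$ and $k\le(1-\eta)/(1-\delta)\le1-\eta/2$. The sum equals

$$\frac{(k-k')^2}{k+k'}+\frac{(k-k')^2}{2-k-k'}=\frac{2\delta^2(k+k')}{2-k-k'}\le\frac{4\delta^2}{\eta}.\qquad∎$$

### C.2. Proof of Theorem 3.2

We use two standard inequalities.

- **Rademacher–Menshov** (Doob, 1953, Ch. IV). If $U_1,\dots,U_m$ are orthogonal in $L^2$, then $\mathbb E\max_j(U_1+\dots+U_j)^2\le(\log_24m)^2\sum_j\mathbb EU_j^2$.
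- **Hoeffding's maximal inequality** (Hoeffding, 1963). Take $\ell$ independent centered variables, each confined to an interval of length $2$. Their largest partial sum exceeds $s>0$ with probability at most $e^{-s^2/(2\ell)}$.

**Step 1: LV accepts many tokens.** Let $\theta=1-\eta$ and $S_t=\min\{\theta,\sum_{v\in\mathcal L_t}\mathsf a_v\}$. The assumption on the root gives $S_1=\theta$.

For $v\in\mathcal L_t$ with $1\le t<H$ and child $w$, put $L_w=q_v(X_w)/p_v(X_w)$. Given the earlier layers, $L_w$ has mean $1$ and variance $\delta^2/(1-\delta^2)\le2\delta^2$. Since $\theta L_w\le1$, both verifiers satisfy $\alpha_v^c(X_w)\ge\min\{c,\theta\}L_w$. Therefore

$$S_{t+1}\ge\min\Big\{\theta,\ S_t\sum_{v\in\mathcal L_t}\lambda_vL_w\Big\}.$$

The sum has conditional mean $1$ and conditional variance at most $2\delta^2$. It follows that $\mathbb E(\theta-S_{t+1})^2\le\mathbb E(\theta-S_t)^2+2\delta^2$. Thus $\mathbb ES_t\ge\theta-\delta\sqrt{2H}$, and summing over $t$ gives (3).

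**Step 2: losslessness bounds the accepted bias.** Write $X_t^i$ for the token of chain $i$ at depth $t$. Let $I$ be the chain containing the accepted path, with $I=1$ if $\tau=0$. Let $Z_1,\dots,Z_{H+1}$ be the completed output.

For each $\sigma$, losslessness gives $\mathbb E\sum_{t=2}^H\sigma_tZ_t=0$. The completion tokens contribute zero in expectation, and the correction contributes at least $-1$. Hence $\mathbb E\sum_{2\le t\le\tau}\sigma_tX_t^I\le1$.

From now on, $\sigma$ is uniform. Put $\xi_1^i=0$, $\xi_t^i=\sigma_tX_t^i-\delta$ for $t\ge2$, and $W_k^i=\sum_{t\le k}\xi_t^i$. Then

$$\delta(\mathbb E\tau-1)\le1-\mathbb EW_\tau^I.\tag{6}$$

For fixed $i$, the $\xi_t^i$ are independent and centered, and each lies in an interval of length $2$. They are also independent of the tokens of chain $i$, because $\Pr[\sigma_t=s,X_t^i=x]=(1+\delta sx)/4$.

**Step 3: the transcript reveals little.** Let $\mathcal G$ be generated by the lifting's random seed, the draft, and all answers. Put $u_t^i=\mathbb E[\xi_t^i\mid\mathcal G]$. We claim that, for each $i$, the variables $(u_t^i)_t$ are orthogonal and

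$$\sum_t\mathbb E(u_t^i)^2\le\Delta(M+KH).\tag{7}$$

First reveal the seed and chain $i$. At this point every $\xi_t^i$ has conditional mean zero. Then reveal the other draft tokens and the answers, one at a time. The expected number of these observations is at most $M+KH$.

Given the past, each observation depends on at most one coordinate of $\sigma$, and the past determines which one. The posterior of $\sigma$ therefore remains a product measure, and each observation changes at most one factor.

Suppose an observation concerns $\sigma_t$, whose current posterior is $(\pi,1-\pi)$. By Bayes' rule, the change in the posterior mean of $\xi^i_t$ has conditional variance

$$4\pi^2(1-\pi)^2\sum_o\frac{(P(o)-P'(o))^2}{\pi P(o)+(1-\pi)P'(o)}\le4\pi(1-\pi)\Delta\le\Delta.$$

Here we used Lemma 3.1 and $\pi P+(1-\pi)P'\ge\pi(1-\pi)(P+P')$.

The posterior means of the $\xi_t^i$ are thus bounded martingales that start at zero, and no two of them move at the same step. After any fixed number of steps, they are orthogonal and their second moments sum to at most $\Delta(M+KH)$. Bounded convergence proves the claim.

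**Step 4: the choice of $\tau$ gains little.** Let $\ell=\lceil H/m\rceil$ and $\tau'=\ell\lfloor\tau/\ell\rfloor$. The variable $\tau'$ takes at most $m$ nonzero values. Since $(I,\tau')$ is $\mathcal G$-measurable,

$$-\mathbb EW_{\tau'}^I=-\mathbb E\sum_{t\le\tau'}u_t^I\le\Big(\sum_{i=1}^K\mathbb E\max_{j\le H/\ell}\Big(\sum_{t\le j\ell}u_t^i\Big)^2\Big)^{1/2}\le\log_2(4m)\sqrt{K\Delta(M+KH)}.$$

The last step applies Rademacher–Menshov to the block sums and uses (7).

Next let $\Xi\ge0$ be the maximum of $W^i_{j\ell}-W^i_{j\ell+k}$ over all $i$, $j\ge0$ and $0\le k<\ell$ with $j\ell+k\le H$. There are at most $K(m+1)$ pairs $(i,j)$, and $\ell-1\le H/m$. Hoeffding's inequality gives $\Pr[\Xi>s]\le K(m+1)e^{-ms^2/(2H)}$. Integrating the minimum of this bound and $1$ gives

$$\mathbb E\Xi^2\le\frac{2H}{m}\big(1+\ln(K(m+1))\big).$$

Finally, $-W_\tau^I\le-W_{\tau'}^I+\Xi$. Substituting into (6) proves (4). ∎

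### C.3. Proof of Proposition 3.4

Fix a lifting and a rational $\varepsilon\in(0,1)$. Let all draft and target laws be uniform on a large vocabulary with $\varepsilon|\Sigma|$ an integer. The *idle* verifier never accepts and draws its correction from $r$. It is lossless.

For $\theta\in[1-\varepsilon,1]$, define an instance as follows. The root uses SpS with probability $\theta$ and is idle otherwise. The depth-one node uses SpS if $r(\perp)=1-\theta$ and is idle otherwise. Deeper nodes use SpS. Every non-root LV score equals $\theta$, so $\mathbb E\tau_{\rm LV}\ge(1-\varepsilon)H$.

For a fixed seed, there are countably many finite transcripts. Hence the lifting can submit only countably many values of $r(\perp)$. By Fubini's theorem, there is a $\theta$ for which it almost surely never submits $1-\theta$. Fix this $\theta$. Making the depth-one verifier always idle then leaves the execution unchanged.

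Now modify this idle instance by drafting the second token uniformly from a set $U$ of size $\varepsilon|\Sigma|$. An accepted second token must lie in $U$, so losslessness forces $\Pr[\tau\ge2]\le\varepsilon$.

The verifiers' answers do not depend on $U$. Within $N$ calls, the lifting sees at most $N+1$ draws from $U$. For uniformly random $U$, these draws are within $o(1)$ in total variation of independent uniform tokens as $|\Sigma|\to\infty$. Indeed, both laws are uniform given that no token repeats, and repeats have vanishing probability.

Markov's inequality now gives $\Pr[\tau\ge2]\le\varepsilon+o(1)+M/N$ on the original instance. Also $\mathbb E\tau\le1+H\Pr[\tau\ge2]$. Let $|\Sigma|\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$. ∎

## D. Proofs for Sampled Layer Verification

### D.1. Proof of Lemma 4.1

We use downward induction on $t$. Suppose that $\Pr[\tau\ge t+1\mid\mathcal F_{t+1}]=B_{t+1}$, which is true for $t=H$. Given $\mathcal F_{t+1}$, the sweep reaches layer $t$ with probability $1-B_{t+1}$. By (5), it returns $(v,y)$ with probability $d_v(y)$ given $\mathcal F_t$. Since

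$$\sum_{v\in\mathcal L_t}\sum_yd_v(y)=B_t-\mathbb E[B_{t+1}\mid\mathcal F_t],$$

we obtain $\Pr[\tau\ge t\mid\mathcal F_t]=B_t$. As $B_0=1$, the sweep returns almost surely.

Take any $\varphi:\Sigma^{H+1}\to\mathbb R$. Let $\Phi(z)$ be its expected value when the prefix $z$ is completed from $q$. Put $\Psi_t=\mathbb E\sum_{v\in\mathcal L_t}\hat{\mathsf a}_v\Phi(X_{\mathsf{Path}[v]})$ and $\Psi_{H+1}=0$. The event $\tau=t$ contributes

$$\mathbb E\sum_{v\in\mathcal L_t}\sum_yd_v(y)\,\Phi(X_{\mathsf{Path}[v]}\,y)=\Psi_t-\Psi_{t+1}$$

to the expectation of $\varphi$ on the completed output. These contributions sum to $\Psi_0=\mathbb E_q\varphi$. ∎

### D.2. Proof of Theorem 4.2

Each pair $(\hat\alpha_v,\hat\rho_v)$ has mass at most one, and $\sum_v\hat\lambda_v\le1$. So $B_{t+1}\le1$ and $G_t\ge0$. The leaves of layer $t$ have total score $B_t-\hat A_t\le1-\hat A_t$, so their $e_v$ have total mass at most $G_t$. Thus $\sum_{v,y}e_v(y)\le1-B_{t+1}$. This shows that $h_t$ is a subprobability vector and that $(1-B_{t+1})h_t(v,y)=e_v(y)$.

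For a non-leaf $v$, multiply (1) at scale $\hat A_t$ by $\hat\lambda_v$. This gives $\mathbb E[e_v(y)\mid\mathcal F_t]=d_v(y)$. Summing the same identity over $v$ and $y$ gives $\mathbb E[G_t\mid\mathcal F_t]=1-\hat A_t$. For a leaf $v$, it follows that $\mathbb E[e_v(y)\mid\mathcal F_t]=\hat{\mathsf a}_vq_v(y)=d_v(y)$. Both sides vanish if $\hat A_t=1$. Hence (5) holds.

With exact probabilities, the scores are those of LV. Both sweeps satisfy (5) with the same $d_v$, so Lemma 4.1 gives the same output law.

For RRS, follow the realized children in order as if each were rejected, updating the residual and draft distributions. This yields every acceptance probability and the final correction law in $O(|\Sigma|)$ operations per child. ∎

### D.3. A Comparison Lemma for Chains

On a chain, write $g_t(c)=\alpha_{t-1}^c(X_t)$, so that $\mathsf a_t=g_t(\mathsf a_{t-1})$. By (1), $(\mathsf a_t)$ is a nonnegative supermartingale. In particular, it stays at zero once it gets there. Below, any expression multiplied by $\mathsf a_T$ is taken to be zero when $\mathsf a_T=0$.

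**Lemma D.1.** Let the verifiers be regular. Suppose that, given the draft and the earlier scores, $\hat{\mathsf a}_t$ has mean $\mu_t=g_t(\hat{\mathsf a}_{t-1})$ and variance at most $\mu_ts_t$, where $s_t$ depends only on the draft. Then, for $T\le H$,

$$\mathbb E[\mathsf a_T-\hat{\mathsf a}_T]\le\mathbb E\Big[\mathsf a_T\Big(\sum_{t=1}^T\frac{s_t}{\mathsf a_t}\Big)^{1/2}\Big].$$

*Proof.* Condition on a draft with $\mathsf a_T>0$. Set $\beta_0=1$ and

$$\beta_t=\min\{1,\ \beta_{t-1}\hat{\mathsf a}_t/\mu_t\},$$

with $\beta_t=0$ if $\beta_{t-1}=0$. We claim that $\hat{\mathsf a}_t\ge\beta_t\mathsf a_t$. If this holds at $t-1$, regularity gives $\mu_t\ge\beta_{t-1}\mathsf a_t$. So $\beta_t$ is well defined, and the claim holds at $t$.

When $\beta_{t-1}>0$, the variable $\beta_{t-1}\hat{\mathsf a}_t/\mu_t$ has conditional mean $\beta_{t-1}$. Its conditional variance is at most $\beta_{t-1}^2s_t/\mu_t\le s_t/\mathsf a_t$. Truncation at $1$ does not increase its distance from $1$. Therefore $\mathbb E(1-\beta_T)^2\le\sum_{t\le T}s_t/\mathsf a_t$.

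Now use $\mathsf a_T-\hat{\mathsf a}_T\le\mathsf a_T(1-\beta_T)$ and Jensen's inequality, and average over drafts. ∎

### D.4. Proof of Theorem 4.3

Losslessness follows from Thm. 4.2.

*Part 1.* Lemma D.1 applies with $s_t=1/n$. The supermartingale property gives $\mathbb E[\mathsf a_T/\mathsf a_t]\le1$. By Cauchy–Schwarz,

$$\mathbb E[\mathsf a_T-\hat{\mathsf a}_T]\le(\mathbb E\mathsf a_T)^{1/2}\Big(\frac1n\sum_{t=1}^T\mathbb E\frac{\mathsf a_T}{\mathsf a_t}\Big)^{1/2}\le\sqrt{T/n}.$$

Sum over $T$ and apply Lemma 4.1.

*Part 2.* Run both forward stages on the same draft. For a child $w$ of $v\in\overline{\mathcal L}_t$,

$$\hat{\mathsf a}_w-\mathsf a_w=\hat\lambda_v\big(\hat\alpha_v-\alpha_v^{\hat A_t}\big)(w)+\hat\lambda_v\big(\alpha_v^{\hat A_t}-\alpha_v^{A_t}\big)(w)+(\hat\lambda_v-\lambda_v)\,\alpha_v^{A_t}(w).$$

Let $E_t=\sum_{v\in\mathcal L_t}|\hat{\mathsf a}_v-\mathsf a_v|$. Sum the absolute values of each term over the layer and condition on $\mathcal F_t$.

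- The first term contributes at most $\sqrt{b/n}$, by the binomial variance and Cauchy–Schwarz.
- The second contributes at most $\Lambda|\hat A_t-A_t|\le\Lambda E_t$.
- By (1), the third contributes at most $\sum_v|A_t\hat\lambda_v-\mathsf a_v|\le|A_t-\hat A_t|+E_t\le2E_t$.

Since $E_0=0$, we get $\mathbb EE_t\le(\Lambda+2)^t\sqrt{b/n}$. Summing over $t$ proves the claim. ∎

### D.5. Proof of Theorem 4.4

**Losslessness.** Fix $t<H$, condition on $\mathcal F_t$, and drop the node index. The case $A=0$ is immediate, so let $A>0$. Let $\pi_j(y)$ be the probability that $\mathrm{Probe}(y)$ returns $j$. Since $\sum_j\pi_j(y)=1$,

$$d(y)=Aq(y)-p(y)\sum_j\pi_j(y)\frac A{c_j}\alpha^{c_j}(y)=\sum_j\pi_j(y)\frac A{c_j}\Big(c_jq(y)-p(y)\alpha^{c_j}(y)\Big).$$

By (1), the last bracket is the probability that verifying a fresh draft token at scale $c_j$ gives the correction $y$. One backward trial therefore returns $y$ with probability $d(y)/(J+2)$. It moves up with probability $(1-A)/(J+2)$.

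Let $R=1-A+\sum_yd(y)=1-\mathbb E[\hat{\mathsf a}_{t+1}\mid\mathcal F_t]$. If $R>0$, the loop implements $h_t=d/R$, which satisfies (5). If $R=0$, then $d=0$, and the induction in Lemma 4.1 shows that the layer is almost surely not reached. The leaf rule also satisfies (5).

**Number of calls.** With $u=J-i+1$, we have $n_i=8nu2^{-u}$. Hence $\sum_in_i\le16n$, and the forward stage uses at most $17n$ calls per node.

In a backward trial, probe level $i$ is used for at most $u+1$ choices of $j$, and $\sum_i(u+1)n_i\le64n$. A trial thus costs at most

$$\frac{2(J+1)+64n}{J+2}\le\frac{66n}{J+2}$$

calls in expectation. It ends the loop with probability $R/(J+2)$. By Wald's identity, the loop costs at most $66n/R$. Given $\mathcal F_t$, the layer is reached with probability $R$. The expected total is therefore at most $83n$ per node.

**Mean and variance for SpS.** Consider the computation of $\hat{\mathsf a}_t$ from $A=\hat{\mathsf a}_{t-1}>0$. Put

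$$L_t=\frac{q_{t-1}(X_t)}{p_{t-1}(X_t)},\qquad\epsilon_t=\min\{1,|L_t-1|\}.$$

Let $j$ be the result of the probe, and let $k=\min\{1,c_jL_t\}$. If $c_j>A$, the probe saw a rejection at scale $c_j$, so $c_jL_t<1$. Whether $c_j>A$ or $c_j=A$, the mean of $\hat{\mathsf a}_t$ given $j$ is therefore

$$(A/c_j)k=\min\{1,AL_t\}=\mu_t.$$

Its variance given $j$ is at most $\mu_t(1-k)/n$, and $1-k\le2^{-j}+\epsilon_t$.

We next bound $\mathbb E2^{-j}$. If the probe stops at a level $i$ with $2^{-i}<2\epsilon_t$, then $2^{-j}<4\epsilon_t$. At a level with $2^{-i}\ge2\epsilon_t$, each run accepts with probability at most $(1-2^{-i})(1+\epsilon_t)\le1-2^{-i-1}$. All runs at that level accept with probability at most $e^{-2(J-i+1)}\le4^{-(J-i+1)}$. Hence

$$\mathbb E2^{-j}\le4\epsilon_t+2^{-J}+\sum_{i=1}^J2^{1-i}4^{-(J-i+1)}\le4\epsilon_t+\frac2n.$$

Since the mean does not depend on $j$, Lemma D.1 applies with $s_t=5\epsilon_t/n+2/n^2$.

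**Two estimates for LV.** Fix $T\le H$, and define

$$\underline{\mathsf a}=\min_{0\le t\le T}\mathsf a_t,\qquad Q=\sum_{t=1}^T\sqrt{\mathsf a_{t-1}}\,\epsilon_t^2.$$

Optional stopping at the first score below $s$ gives $\mathbb E[\mathsf a_T\mathbb 1[\underline{\mathsf a}<s]]\le s$. Thus, for $0<\nu<1$,

$$\mathbb E[\mathsf a_T\,\underline{\mathsf a}^{-\nu}]\le1+\int_1^\infty z^{-1/\nu}\,dz=\frac1{1-\nu}.\tag{8}$$

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ tokens. We have $\epsilon_t\le(1+\sqrt2)|1-\sqrt{L_t}|$ and $\mathbb E_{t-1}L_t\le1$. These imply $\mathbb E_{t-1}\epsilon_t^2\le12(1-\mathbb E_{t-1}\sqrt{L_t})$. Since $\mathsf a_t\le\mathsf a_{t-1}L_t$,

$$\mathbb EQ\le12\sum_{t=1}^T\mathbb E\big[\sqrt{\mathsf a_{t-1}}-\sqrt{\mathsf a_t}\big]\le12.\tag{9}$$

**Accepted length.** Cauchy–Schwarz gives $\sum_{t\le T}\epsilon_t\le\sqrt H\,\underline{\mathsf a}^{-1/4}Q^{1/2}$. By Lemma D.1,

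$$\mathbb E[\mathsf a_T-\hat{\mathsf a}_T]\le\sqrt{\frac{5\sqrt H}{n}}\;\mathbb E\big[\mathsf a_T\,\underline{\mathsf a}^{-5/8}Q^{1/4}\big]+\frac{\sqrt{2H}}n\,\mathbb E\big[\mathsf a_T\,\underline{\mathsf a}^{-1/2}\big].$$

By Hölder's inequality, $\mathsf a_T\le1$, (8) and (9), the first expectation is at most

$$\big(\mathbb E[\mathsf a_T\,\underline{\mathsf a}^{-5/6}]\big)^{3/4}(\mathbb EQ)^{1/4}\le6^{3/4}12^{1/4}.$$

The second expectation is at most $2$ by (8). For $n\ge\sqrt H$, we conclude that

$$\mathbb E[\mathsf a_T-\hat{\mathsf a}_T]\le16\sqrt{\sqrt H/n}+3\sqrt H/n\le19\sqrt{\sqrt H/n}.$$

Summing over $T=1,\dots,H$ and applying Lemma 4.1 completes the proof. ∎
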